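# A Capacity Law for Strategic Decision-Focused Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In strategic decision-focused learning, an agent predicts an exogenous state and then plays a game whose payoffs depend on it. We determine how much has to be predicted, in the worst case over Stackelberg games, when the follower best-responds to its own estimate of the state and the leader's payoff is bounded and affine in the state. Let $\sigma(M)$ be the best probability with which the follower's estimate identifies one of $M$ states. For every follower estimator, the minimax regret of $k$-dimensional prediction in games with $\mathrm{polylog}\,k$ actions is $\sigma(k)$. This holds up to a vanishing additive term and a factor $d\cdot\mathrm{polylog}\,k$ in the argument, where $d$ is the dimension of the state. Least squares attains the upper bound. The lower bound covers every convex loss with $k$ outputs and every deterministic algorithm that reads $k$ exact expectations. For a follower who observes the state through a memoryless channel, regret therefore falls from $1$ to $0$ as $(\log k)/d$ crosses the Shannon capacity. The same threshold holds against a Bayesian follower with logit responses. Zero-sum security games with $N$ cells, many patrols and an informed attacker behave differently: a convex end-to-end loss with $N$ outputs is exact, while regression on fixed targets needs $\exp(\Theta(\sqrt N))$ outputs for constant worst-case regret.

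## 1 Introduction

A prediction is often an intermediate step toward a decision. When the decision maker acts alone and its payoff is affine in an unknown state $s\in\mathbb R^d$, it is clear what to predict. The $d$ conditional means determine the best decision, and decision-focused learning is a way of spending limited data and model capacity on them [1, 2].

Handina, Diao, Wierman and Mazumdar [3] introduced **strategic decision-focused learning** (SDFL), in which an opponent who knows the state responds to the decision. They showed by example that a more accurate prediction can earn less, and they proposed end-to-end (ETE) training in place of predict-then-optimize (PTO). They left two problems open: handling followers who must themselves learn the state, and characterizing when ETE beats PTO.

Opponents differ widely in what they know:

- **Informed opponents** see the state, as in [3].
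- **Opponents with noisy reports**, such as poachers who rely on scouts, see each coordinate with some error.
- **Opponents with their own data**, such as rival electricity producers, estimate the state from $T$ measurements.

In each case the leader's payoff becomes a nonlinear function of the state, so the conditional mean may no longer suffice. This leads to the following question.

> *How much must an agent predict, and how accurately, to play well against an opponent who is also predicting?*

**Our contributions:** All results concern population objectives and worst-case state distributions.

**(C1) A law for the prediction dimension.** Suppose the leader's payoff lies in $[0,1]$ and is affine in the state, and the follower best-responds to an arbitrary estimate. Over games with at most $\log^3k$ actions per player, the minimax regret $\mathcal R(k)$ of $k$-dimensional learners satisfies
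$$\sigma\big(\lceil k\log^2k\rceil\big)-o(1)\;\le\;\mathcal R(k)\;\le\;\sigma\big(\lfloor k/(d\log^4k)\rfloor\big)+o(1)$$
(Theorem 3.3). The upper bound is achieved by PTO, and the lower bound includes all convex ETE losses. The two approaches thus obey the same worst-case law. Up to lower-order factors, the threshold is the number of states for an informed follower, $e^{d\cdot\mathrm{capacity}}$ for noisy reports, and $T^{d/2}$ for $T$ Gaussian measurements in fixed dimension.

**(C2) A law for accuracy.** The same curve governs prediction error. For suitable regression targets of norm at most one, excess squared loss well below $1/(Md)$ guarantees regret close to $\sigma(M)$ or less. In the hard game, for every such choice of targets, excess loss of order $1/M$ is compatible with regret close to $\sigma(M)$ (Theorems 3.1 and 3.2).

**(C3) Bayesian followers.** For memoryless channels and games of polynomial size, the capacity threshold persists when the follower knows the state distribution and plays a logit response of polynomial precision (Theorem 3.6).

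**(C4) Where end-to-end learning wins.** Consider zero-sum security games with $N$ cells, many patrols and an informed attacker. A convex loss with $N$ outputs is exact. For any constant regret below $1$, the worst-case number of fixed regression targets that PTO needs is $\exp(\Theta(\sqrt N))$ (Theorem 4.1).

### 1.1 Related work

Cameron et al. [4] explain gaps between PTO and ETE through correlations that the chosen targets miss. Theorem 4.1 bounds how many targets it takes to close such a gap, allowing arbitrary functions of the state. Perrault et al. [5] train a defender end to end, and Hartmann and Naghizadeh [6] study a learning follower in network interdiction. Harris, Wu and Balcan [7] study online learning in Stackelberg games with side information. Optimal commitment against a distribution of follower types is NP-hard [8]. Our lower bounds are unconditional and allow unlimited computation after training.

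**Prediction dimension:** Ramaswamy and Agarwal [9] and Finocchiaro, Frongillo and Waggoner [10] bound the dimension of exactly consistent convex surrogates. We use their observation that a minimizer remains a minimizer on a flat of distributions of codimension at most $k$. Bounds for exact consistency need not survive a constant tolerance: for the Jaccard loss, the dimension drops from exponential to polynomial [11]. Our bounds hold at nearly maximal regret. The link between fixed regression targets and approximate rank is due to Gopalan et al. [12]; see also [13].

**Techniques:** The curve $\sigma$ is the optimal success probability in channel coding. Our greedy argument follows Barman and Fawzi [14], and the upper bound is in the spirit of channel simulation [15]. Its dimension reduction is a form of the Carl–Pajor inequality [16]. The lower bound uses the leverage-score reweighting of Cohen et al. [17], and its accuracy part is the usual second-moment argument from statistical query learning [18]. Theorem 4.1 draws on approximate inclusion–exclusion [19] and on the communication complexity of disjointness [20–23]. To our knowledge, the connection between an opponent's channel capacity and the prediction dimension is new.

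## 2 Problem Formulation

Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

### 2.1 Strategic Decision-Focused Learning with a Learning Follower

The state $s$ lies in a bounded Borel set $\mathcal S\subset\mathbb R^d$. The leader has $n$ actions and the follower has $m$. The leader's payoff $U_L(a,b,s)\in[0,1]$ is affine in $s$. The follower's payoff $U_F(a,b,\cdot)$ is any Borel function on $\mathbb R^d$. Both extend linearly to mixed strategies $\alpha\in\Delta_n$.

The follower's data and estimator together form a Markov kernel $K$. In state $s$, its estimate $y\in\mathbb R^d$ has law $K_s$. After seeing the leader's commitment $\alpha$, it plays
$$b(\alpha,y)\in\arg\max_b U_F(\alpha,b,y).$$
Ties are broken by a second payoff of the same form, for example in the leader's favor, and then by index. The informed follower of [3] is the case $K_s=\delta_s$.

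The leader's realized utility, and its regret under a state distribution $P$, are
$$V(\alpha,s)=\mathbb E_{y\sim K_s}U_L(\alpha,b(\alpha,y),s),\qquad \mathrm{Reg}(\alpha,P)=\sup_{\alpha'}V(\alpha',P)-V(\alpha,P),$$
where $V(\alpha,P)=\mathbb E_PV(\alpha,s)$. If the leader observes features $x$, independent of $y$ given $s$, then $P$ is the conditional law $P_x$ of the state and regret is averaged over $x$.

**Definition 2.1 (Identification curve).** For $M\ge1$, let
$$\sigma(M)=\sup\ \frac1M\sum_{i=1}^M K_{s_i}\{y:\mathrm{dec}(y)=i\}.$$
The supremum is over states $s_1,\dots,s_M\in\mathcal S$, not necessarily distinct, and Borel decoders $\mathrm{dec}:\mathbb R^d\to[M]$. Set $\sigma(0)=1$.

This curve is nonincreasing and does not depend on the game.

### 2.2 Learners and Their Dimension

**Definition 2.2.** A *learner* assigns to each finitely supported $P$ a nonempty set $\Gamma(P)\subseteq\Delta_n$ of possible outputs. Its *worst-case regret* is $\sup_P\sup_{\alpha\in\Gamma(P)}\mathrm{Reg}(\alpha,P)$. It has *dimension at most $k$* if for every $P$ there are $\alpha\in\Gamma(P)$ and $g:\mathcal S\to\mathbb R^k$ such that
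$$\operatorname{supp}Q\subseteq\operatorname{supp}P\ \text{ and }\ \mathbb E_Qg=\mathbb E_Pg\quad\Longrightarrow\quad\alpha\in\Gamma(Q).$$

The following learners have dimension at most $k$. The *link* $\psi:\mathbb R^k\to\Delta_n$ is arbitrary, and every ingredient may depend on the game and on $K$.

1. **PTO with $k$ targets.** Fix $\varphi:\mathcal S\to\mathbb R^k$ and play $\psi(\mathbb E_P\varphi)$. This is least-squares regression on $\varphi(s)$ followed by any optimizer. Take $g=\varphi$.
2. **Convex ETE losses with $k$ outputs.** Let $L(\cdot,s)$ be finite and convex on $\mathbb R^k$. Play $\psi(r)$, where $r$ minimizes $\mathbb E_PL(r,s)$ over a convex set on which the minimum is always attained. There are subgradients $g(s)\in\partial L(r,s)$ with $-\mathbb E_Pg$ in the normal cone at $r$. They certify that $r$ is also a minimizer under $Q$.
3. **Deterministic training with $k$ exact expectations.** The algorithm reads $k$ numbers $\mathbb E_Pg_i$, choosing each $g_i$ adaptively. Under $Q$ it follows the same trajectory. This includes $k/p$ steps of full-batch gradient descent on any loss, convex or not, with $p$ parameters.

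**Illustrative example.** Each of $d$ cells of a reserve is occupied or empty, and poachers receive one report per cell. If the reports are pure noise, then $V$ is affine in $s$ and the ranger needs only $d$ means. If each report is wrong independently with probability $0.11$, it carries about half a bit. For worst-case payoffs, the results below then put the required dimension near $2^{d/2}$. With perfect reports it is near $2^d$.

## 3 Limits of Prediction in Games

We begin with the lower bound. Whatever the follower can identify, some very small game forces the leader to predict.

**Theorem 3.1.** *Let $0<\varepsilon\le1/10$, $k\ge1$ and $M\ge2$ satisfy $M\ge C\varepsilon^{-9}k\log M$. For every kernel $K$ there is a game with $n\le C\log^2M$ and $m\le C\varepsilon^{-4}\log^2M$, in which $U_L\in\{0,1\}$ depends only on the follower's action, with the following properties.*

*(a) Every learner of dimension at most $k$ has worst-case regret at least $\sigma(M)-9\varepsilon$.*

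*(b) There is a distribution of $(x,s)$ under which every policy that ignores $x$ has average regret at least $\sigma(M)-4\varepsilon$. Yet for every map $\varphi$ from $\mathcal S$ to the unit ball of a Hilbert space, the constant prediction $\mathbb E\varphi(s)$ has excess squared loss*
$$\mathbb E\big\|\mathbb E\varphi(s)-\mathbb E[\varphi(s)\mid x]\big\|^2\le\frac{5}{\varepsilon^2M}.$$

The proof hides a profitable pattern among $M$ identifiable states. A small perturbation of the pattern then makes all $k$ of the learner's statistics exactly equal to their values under the uniform distribution.

Conversely, the leader never needs much more than this.

**Theorem 3.2.** *For every kernel $K$, every game, every $M\ge1$ and every $\varepsilon\in(0,1)$, there are a dimension*
$$k\le C\varepsilon^{-2}M(d+1)\,n\log(2m),$$
*targets $\varphi:\mathcal S\to\mathbb R^k$ with $\|\varphi\|_2\le1$, and a link $\psi$ such that for all $P$ and all $r\in\mathbb R^k$,*
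$$\mathrm{Reg}(\psi(r),P)\le\sigma(M)+\varepsilon+4\sqrt{M(d+1)}\,\|r-\mathbb E_P\varphi\|_2.$$
*In particular, a model with excess squared loss $\mathcal E$ has average regret at most $\sigma(M)+\varepsilon+4\sqrt{M(d+1)\mathcal E}$.*

No margin or continuity condition on the follower's response is needed.

To combine the two theorems, let $\mathcal R(k)$ be the supremum, over games with $n,m\le\log^3k$, of the infimal worst-case regret of learners of dimension at most $k$. Define $\mathcal R^{\mathrm{PTO}}(k)$ in the same way using only PTO with $k$ targets.

**Theorem 3.3 (Capacity law).** *As $k\to\infty$, uniformly over $d$, $\mathcal S$ and $K$,*
$$\sigma\big(\lceil k\log^2k\rceil\big)-o(1)\le\mathcal R(k)\le\mathcal R^{\mathrm{PTO}}(k)\le\sigma\big(\lfloor k/(d\log^4k)\rfloor\big)+o(1).$$

Coding theorems now translate into statements about prediction.

**Corollary 3.4.** *The following hold for both $\mathcal R$ and $\mathcal R^{\mathrm{PTO}}$.*

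*(i) Informed follower. If $K_s=\delta_s$, $\mathcal S$ is finite, and $k\to\infty$ with $k\le|\mathcal S|/\log^2|\mathcal S|$, then the regret tends to $1$.*

*(ii) Noisy reports. Let $\mathcal S=\Sigma^d$ and $K=W^{\otimes d}$ for a fixed channel $W$ with finite real alphabets. Let $k=\lceil e^{Rd}\rceil$ and $d\to\infty$. The regret tends to $1$ if $0<R<\mathrm{cap}(W)$ and to $0$ if $R>\mathrm{cap}(W)$. If $W$ has a unique capacity-achieving input and dispersion $\mathsf v>0$, then at*
$$\log k=d\,\mathrm{cap}(W)+z\sqrt{d\,\mathsf v}+o(\sqrt d)$$
*the regret tends to $\Pr[\mathcal N(0,1)>z]$.*

*(iii) A follower with $T$ samples. Fix $d$, let $\mathcal S=[0,1]^d$, and let $y$ be the mean of $T$ independent draws from $\mathcal N(s,I)$. Let $k=\lceil T^\beta\rceil$ and $T\to\infty$. The regret tends to $1$ if $0<\beta<d/2$ and to $0$ if $\beta>d/2$.*

Part (i) is the setting of [3]. In the worst case, a convex loss there needs nearly as many outputs as the full histogram of the state.

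**Remark 3.5.** Three refinements are proved in Appendix A.4.

1. If $\mathcal S$ is finite, the targets in Theorem 3.2 can be drawn at random without looking at the payoffs. They work for any given game with probability $0.9$, once $n\log(2m)$ is replaced by $n\log(2m)+\log|\mathcal S|$ and $4$ by $8$.
2. Theorem 3.1(a) holds in expectation for a randomly drawn learner, even if the hard distribution can adapt to the draw only within a fixed total variation ball of radius $2\varepsilon$.
3. In parts (i) and (iii) of Corollary 3.4, the hard game can have both players' payoffs affine in the state, at the cost of multiplying $m$ by $M$. Theorem 3.2 depends only on $\log m$, so the thresholds are unchanged.

So far the follower has trusted its estimate. A *Bayesian logit follower* with precision $\lambda\geq 0$ instead knows $P$ and plays $b$ with probability proportional to $\exp(\lambda\,\mathbb E[U_F(\alpha,b,s)\mid y])$. The leader's expected payoff $V(\alpha,P)$ is then nonlinear in $P$. Regret is defined from it as before.

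**Theorem 3.6.** *In the setting of Corollary 3.4(ii), let the follower be a Bayesian logit follower, and let both payoffs be arbitrary functions with values in $[0,1]$.*

*(a) If $R>\mathrm{cap}(W)$ and $n,m,\lambda$ are bounded by a polynomial in $d$, then PTO with at most $e^{Rd}$ targets achieves worst-case regret $o(1)$.*

*(b) If $0<R<\mathrm{cap}(W)$, then for each $\varepsilon>0$ and all large $d$ there is a game, with $n,m,\lambda$ polynomial in $d$, in which every learner of dimension at most $e^{Rd}$ has worst-case regret at least $1-\varepsilon$.*

## 4 End to End Predictions in Security Games

By Theorem 3.3, convex ETE training has no large advantage in dimension in the worst case over games. It does have one in the class of games that motivated [3].

### 4.1 Warm-up: An Exact Convex Loss

There are $N$ cells with values $s\in[0,1]^N$. A defender with $B$ patrols chooses coverage probabilities $c\in[0,1]^N$ with $\sum_jc_j\le B$. An attacker sees $s$ and $c$ and attacks one cell. The game is zero-sum, and the defender receives
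$$V(c,s)=\min_j s_j(2c_j-1).$$
These are the payoffs used in the proof of Proposition 3.2 of [3], with $B$ patrols in place of one. Links now output coverage vectors.

The loss $L(c,s)=-V(c,s)$ is convex in $c$ and has $N$ outputs. Its excess risk is exactly the regret.

### 4.2 The Cost of Predicting First

**Theorem 4.1.** *For each $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$ such that the following hold for all large $N$.*

*(a) For every $B$, PTO with $\exp(C_\varepsilon\sqrt N)$ targets achieves worst-case regret at most $\varepsilon$.*

*(b) For some integer $B\le\varepsilon N$, every PTO pipeline with at most $\exp(c_\varepsilon\sqrt N)$ targets has regret at least $1-\varepsilon$ under some distribution on $\{0,1\}^N$. Under that distribution it earns at most $-1+\varepsilon$, while sending no patrols earns $-1$.*

The targets in (b) are arbitrary functions of the state, and their means are known exactly. Since the hard states are binary, the bound also covers any loss that is a sum of per-cell prediction errors, such as the Huber loss.

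## 5 Conclusion

In the worst case over small Stackelberg games, the dimension and accuracy that a leader needs are set by the number of states its follower can tell apart. Convex end-to-end losses obey the same law as least squares. In zero-sum security games with many patrols, they reduce the dimension from $\exp(\Theta(\sqrt N))$ to $N$.

Two questions remain. The dimension needed by convex losses in general-sum security games is unknown. We also do not know whether the capacity upper bound holds against a follower who knows $P$ and best-responds exactly.

# Appendix

## Limitations

The capacity law is a worst-case statement, and its hard games are constructed for the purpose. A particular game may need far fewer outputs. The results concern dimension and accuracy, and give no lower bound on sample size. They do not apply to global maximization of the nonconvex empirical payoff, which need not have low dimension in the sense of Definition 2.2. Randomized training is covered only in the senses of Theorem 3.1(b) and Remark 3.5. We do not claim that the targets or links can be computed efficiently.

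## A Proofs of Theoretical Results

### A.1 Exact moment matching

Let $\Omega=[J]\times\{0,\dots,q-1\}$, with uniform distribution $P$. For $\xi\in\{0,\dots,q-1\}^J$, let $P_\xi$ be uniform on $\{(j,\xi_j):j\in[J]\}$.

**Lemma A.1.** *Let $\varepsilon\in(0,1)$, let $t$ be even, and let $\xi_1,\dots,\xi_J$ be uniform and $t$-wise independent. Suppose that*
$$2^t\ge 2Jq/\varepsilon,\qquad 4tq^2(k+1)\le\varepsilon^3J.$$
*Then for every $g:\Omega\to\mathbb R^k$, with probability at least $1-\varepsilon$ there is a distribution $Q$ on $\Omega$ with $\mathbb E_Qg=\mathbb E_Pg$ and $\mathrm{TV}(Q,P_\xi)\le2\varepsilon$.*

*Proof.* Append the constant coordinate $1$ to $g$, and put $\theta=(k+1)/(\varepsilon J)$.

**Step 1: Reweighting.** Fix $\gamma>0$. For $\nu\in(0,1]^\Omega$, let
$$A=\gamma I+\sum_\omega\nu_\omega g(\omega)g(\omega)^\top,\qquad z_\omega=\sqrt{\nu_\omega}\,A^{-1/2}g(\omega).$$
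Choose $\nu$ to minimize $\log\det A-\theta\sum_\omega\log\nu_\omega$. A minimizer exists because the objective tends to infinity when any $\nu_\omega\to0$.

The derivative with respect to $\log\nu_\omega$ is $\|z_\omega\|^2-\theta$. Hence $\|z_\omega\|^2\le\theta$ for all $\omega$, with equality when $\nu_\omega<1$. Also $\sum_\omega z_\omega z_\omega^\top\preceq I$. Taking traces, at most $(k+1)/\theta=\varepsilon J$ points have $\nu_\omega<1$.

Let $\mathcal I$ be the set of $j$ with $\nu_{(j,u)}=1$ for every $u$. Then $|\mathcal I|\ge(1-\varepsilon)J$. None of these objects depends on $\xi$.

**Step 2: A small correction.** Put $w(j,u)=q\mathbf 1[u=\xi_j]-1$ for $j\in\mathcal I$, and $w(j,u)=0$ otherwise. Define
$$X_\omega=\sum_{\omega'}w(\omega')\langle z_\omega,z_{\omega'}\rangle,\qquad e(\omega)=\sqrt{\nu_\omega}\,X_\omega.$$
The variable $X_\omega$ is a sum over $j\in\mathcal I$ of centered functions of $\xi_j$. The $j$-th term lies in an interval of length $2a_j$, where $a_j=q\max_u|\langle z_\omega,z_{(j,u)}\rangle|$. Moreover,
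$$\sum_ja_j^2\le q^2\sum_{\omega'}\langle z_\omega,z_{\omega'}\rangle^2\le q^2\theta.$$
If the $\xi_j$ were independent, integrating Hoeffding's tail bound would give $\mathbb EX_\omega^t\le2(tq^2\theta)^{t/2}$. The $t$-th moment is the same under $t$-wise independence. Since $tq^2\theta\le\varepsilon^2/4$, Markov's inequality gives $\Pr[|e(\omega)|>\varepsilon]\le2^{1-t}$. By a union bound, $\|e\|_\infty\le\varepsilon$ with probability at least $1-\varepsilon$.

**Step 3: The matching distribution.** On this event, set
$$Q_\gamma(\omega)=\frac{1+(1-\varepsilon)(w(\omega)-e(\omega))}{Jq}.$$
This is nonnegative because $w\ge-1$. It is at least $(1-\varepsilon)/J$ at each point $(j,\xi_j)$ with $j\in\mathcal I$. Therefore $\sum_\omega\min(Q_\gamma(\omega),P_\xi(\omega))\ge1-2\varepsilon$.

Let $\zeta=\sum_\omega w(\omega)g(\omega)$. Since $\nu=1$ on the support of $w$, we have $\sum_\omega w(\omega)z_\omega=A^{-1/2}\zeta$. Thus
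$$\sum_\omega e(\omega)g(\omega)=(A-\gamma I)A^{-1}\zeta=\zeta-\gamma A^{-1}\zeta,$$
and
$$\|\gamma A^{-1}\zeta\|\le\sqrt\gamma\,\|A^{-1/2}\zeta\|\le\sqrt\gamma\,\|w\|_2\le q\sqrt{\gamma J}.$$
It follows that $\sum_\omega Q_\gamma(\omega)g(\omega)\to\mathbb E_Pg$ as $\gamma\to0$.

There are finitely many possible events, so the event in Step 2 is constant along some sequence $\gamma\to0$. For each $\xi$ in it, let $Q$ be a limit point of the bounded vectors $Q_\gamma$. The constant coordinate of $g$ shows that $Q$ has total mass one. ∎

### A.2 Proof of Theorem 3.1

**Step 1: The states.** Choose $s_1,\dots,s_M$ and a decoder whose success probabilities $p_i=K_{s_i}\{\mathrm{dec}=i\}$ average at least $\sigma(M)-\varepsilon$. Define
$$\mathrm{load}(i)=\sum_{i'}K_{s_{i'}}\{\mathrm{dec}=i\}.$$
The loads sum to $M$, so at least $(1-\varepsilon)M$ indices have load at most $1/\varepsilon$.

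Take a prime $q\in[2\varepsilon^{-2},4\varepsilon^{-2}]$ and put $J=\lfloor(1-\varepsilon)M/q\rfloor$. Label $Jq$ of these indices by $\Omega$. We identify distributions on $\Omega$ with the distributions they induce on $\mathcal S$.

Since $q\le\varepsilon M$, we have $Jq\ge(1-2\varepsilon)M$. Hence
$$J\ge\varepsilon^2M/5,\qquad \mathbb E_{\omega\sim P}\,p_\omega\ge\sigma(M)-3\varepsilon.$$
Let $t$ be the least even integer with $2^t\ge2M/\varepsilon$. Then $t=O(\log M)$, and the hypothesis on $M$ gives both conditions of Lemma A.1.

**Step 2: The patterns.** Let $\ell=\lceil\log_qJ\rceil$, and choose distinct $\beta_1,\dots,\beta_J\in\mathbb F_{q^\ell}$. Write $(1,\beta_j,\dots,\beta_j^{t-1})$ in an $\mathbb F_q$-basis as a vector $c_j\in\{0,\dots,q-1\}^h$, where $h=t\ell=O(\log^2M)$.

By the Vandermonde determinant, any $t$ of these vectors are linearly independent modulo $q$. So for $v$ uniform in $\{0,\dots,q-1\}^h$, the variables $\xi_j(v)=\langle v,c_j\rangle\bmod q$ are uniform and $t$-wise independent. Write $P_v=P_{\xi(v)}$. Then $\mathbb E_vP_v=P$.

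**Step 3: The game.** The leader's actions are $0,\dots,h$. The follower's actions are $0,\dots,Z$, where $Z=hq^2$. Set $c_{j,0}=0$, and for $\omega=(j,u)$ define
$$\tau_\omega(a)=hq\,c_{j,a}+q-u\in[1,Z].$$
For indices $i$ outside $\Omega$, put $\tau_i\equiv1$. The payoffs are
$$U_F(a,b,y)=1-\frac{(b-\tau_{\mathrm{dec}(y)}(a))^2}{Z^2},\qquad U_L(a,b,s)=\mathbf 1[q\text{ divides }b].$$
When $\mathrm{dec}(y)=i$, the follower plays an integer nearest to $\tau_i(\alpha)=\sum_a\alpha_a\tau_i(a)$.

The leader can therefore be paid only when $\mathrm{dec}(y)$ lies in
$$A(\alpha)=\{\omega\in\Omega:\operatorname{dist}(\tau_\omega(\alpha),q\mathbb Z)<1\}.$$
For each $j$, this set contains at most two pairs $(j,u)$. Thus for every $\alpha$ and every tie-breaking rule,
$$V(\alpha,P)\le\frac1{Jq}\sum_{\omega\in A(\alpha)}\mathrm{load}(\omega)\le\frac2{\varepsilon q}\le\varepsilon.$$

Let $\alpha^v$ put mass $v_a/(hq)$ on each $a\ge1$ and the remaining mass on $0$. Then $\tau_{(j,u)}(\alpha^v)=\langle v,c_j\rangle+q-u$, which is a multiple of $q$ when $u=\xi_j(v)$. Hence $V(\alpha^v,P_v)\ge\mathbb E_{P_v}p_\omega$. Averaging over $v$ gives
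$$\mathbb E_v\mathrm{Reg}(\alpha,P_v)\ge\sigma(M)-4\varepsilon\qquad\text{for every }\alpha.\tag{1}$$

**Step 4: Part (a).** Take $\alpha$ and $g$ from Definition 2.2, applied at $P$. Call $v$ *good* if Lemma A.1 supplies a distribution $Q$ for it. Regret lies in $[0,1]$, so (1) gives
$$\mathbb E_v\big[\mathrm{Reg}(\alpha,P_v)\,\mathbf 1[v\text{ good}]\big]\ge\sigma(M)-5\varepsilon.\tag{2}$$
Fix a good $v$ with regret at least this large. Its $Q$ satisfies $\alpha\in\Gamma(Q)$. Passing from $P_v$ to $Q$ changes each expected payoff by at most $2\varepsilon$. Hence $\mathrm{Reg}(\alpha,Q)\ge\sigma(M)-9\varepsilon$.

**Step 5: Part (b).** Let $x=v$ and $s\sim P_v$. The regret bound is (1). The conditional mean $\mathbb E_{P_v}\varphi$ is an average of $J$ pairwise independent vectors of norm at most one. Its variance is therefore at most $1/J\le5/(\varepsilon^2M)$. ∎

### A.3 Proof of Theorem 3.2

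**Lemma A.2.** *There are a measure $\mu$ of total mass $|\mu|\in[1,M]$ and functions $w_s:\mathbb R^d\to[0,1]$ such that $w_s\mu\le K_s$ and $\int w_s\,d\mu\ge1-\sigma(M)$ for every $s$.*

*Proof.* Start with $\mu=K_{s_1}$ for any state $s_1$. While some $s$ has $(K_s-\mu)_+$ of mass greater than $\sigma(M)$, replace $\mu$ by the maximum $\mu\vee K_s$. If $M=1$, no step is taken.

Suppose $M\ge2$ and the process collects $M$ states. Then $|\mu|>M\sigma(M)$. But maximum-likelihood decoding of these states succeeds with probability $|\mu|/M$, contradicting Definition 2.1.

So the process stops with $|\mu|\le M$. Let $w_s$ be a jointly measurable density of $K_s\wedge\mu$ with respect to $\mu$. ∎

We use two standard facts [24, Chapters 8 and 9]. For a bounded Euclidean set $\mathcal T$, write $\mathsf w(\mathcal T)=\mathbb E\sup_{f\in\mathcal T}|\langle\mathbf g,f\rangle|$, with $\mathbf g$ standard Gaussian. Write $N(\mathcal T,\delta)$ for its covering number.

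- *Dudley's inequality.* If $\mathcal T$ lies in the unit ball, then $\mathsf w(\mathcal T)\le C+C\int_0^1\sqrt{\log N(\mathcal T,\delta)}\,d\delta$.
- *Matrix deviation.* If $G$ has $k$ rows and independent $\mathcal N(0,1/k)$ entries, then $\mathbb E\sup_{f\in\mathcal T}\big|\|Gf\|-\|f\|\big|\le C\,\mathsf w(\mathcal T)/\sqrt k$.

**Step 1: Factoring the payoff.** Define
$$\widetilde V(\alpha,s)=\int U_L(\alpha,b(\alpha,y),s)\,w_s(y)\,d\mu(y).$$
By Lemma A.2,
$$V-\sigma(M)\le\widetilde V\le V.\tag{3}$$

Apply John's theorem to the closed absolutely convex hull of $\{(1,s):s\in\mathcal S\}$, within its span. In suitable coordinates, this body contains the unit ball and lies in the ball of radius $\sqrt{d+1}$. Hence we can write $U_L(a,b,s)=\langle u(a,b),\bar s\rangle$, where $\|u(a,b)\|\le1$ and $\|\bar s\|\le\sqrt{d+1}$.

Put $\bar\mu=\mu/|\mu|$ and $\rho=\sqrt{M(d+1)}$. In the Hilbert space $L^2(\bar\mu;\mathbb R^{d+1})$, define
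$$f_\alpha(y)=\sum_a\alpha_au(a,b(\alpha,y)),\qquad\Phi_s(y)=|\mu|\,w_s(y)\,\bar s.$$
Then $\widetilde V(\alpha,s)=\langle f_\alpha,\Phi_s\rangle$ and $\|f_\alpha\|\le1$. Since $\int w_s^2\,d\mu\le1$, we also have $\|\Phi_s\|\le\rho$.

**Step 2: Counting responses.** For fixed $y$, the response $b(\alpha,y)$ is determined by the signs of at most $m^2$ linear forms in $\alpha$. By the usual bound for hyperplane arrangements, any $\ell\ge n$ estimates admit at most $(2e\ell m^2/n)^n$ response patterns.

Fix $\eta\in(0,1]$. Suppose $J$ strategies have responses that pairwise disagree with $\bar\mu$-probability greater than $\eta$. A sample of $\ell=n+\lceil2\eta^{-1}\log J\rceil$ estimates separates all pairs with positive probability. Therefore $J\le(2e\ell m^2/n)^n$, which implies $\log J\le Cn\log(2m/\eta)$.

Combine a maximal such family with an $\ell_1$-net of $\Delta_n$. This partitions $\Delta_n$ into $\exp(Cn\log(2m/\eta))$ classes. Within a class, responses disagree with probability at most $2\eta$ and $\|\alpha-\alpha'\|_1\le2\eta$, so $\|f_\alpha-f_{\alpha'}\|^2\le12\eta$.

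Thus $\mathcal F=\{f_\alpha\}$ satisfies $\log N(\mathcal F,\delta)\le Cn\log(2m/\delta)$ for $\delta\le1$. Choose a finite set $\mathcal A\subset\Delta_n$ such that $\mathcal F_0=\{f_\alpha:\alpha\in\mathcal A\}$ is an $(\varepsilon/\rho)$-net of $\mathcal F$. By Dudley's inequality, $\mathsf w(\mathcal F_0)\le C\sqrt{n\log(2m)}$.

**Step 3: The targets.** Let $\mathcal T$ be the absolutely convex hull of $\mathcal F_0$, so that $\mathsf w(\mathcal T)=\mathsf w(\mathcal F_0)$. Take $k=\lceil C\rho^2n\log(2m)/\varepsilon^2\rceil$. Matrix deviation gives a linear map $G:\operatorname{span}\mathcal T\to\mathbb R^k$ with $\big|\|Gf\|-\|f\|\big|\le\varepsilon/\rho$ on $\mathcal T$. For each $s$, the minimax theorem gives
$$\min_{\|z\|\le1}\max_{f\in\mathcal T}\big(\langle f,\Phi_s\rangle-\rho\langle Gf,z\rangle\big)=\max_{f\in\mathcal T}\big(\langle f,\Phi_s\rangle-\rho\|Gf\|\big)\le\varepsilon.$$
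Since $\mathcal T$ is symmetric, some $\varphi(s)$ in the unit ball satisfies
$$\big|\widetilde V(\alpha,s)-\rho\langle Gf_\alpha,\varphi(s)\rangle\big|\le\varepsilon\qquad\text{for all }\alpha\in\mathcal A.\tag{4}$$
Taking the solution of least norm makes $\varphi$ Borel.

**Step 4: The link.** Let $\hat\alpha=\psi(r)$ maximize $\langle Gf_\alpha,r\rangle$ over $\mathcal A$. Put $\bar r=\mathbb E_P\varphi$. Given any $\alpha$, let $\alpha'\in\mathcal A$ be its net point. Using (3), (4) and $\|Gf\|\le2$ on $\mathcal T$,
$$\begin{aligned}V(\alpha,P)&\le\rho\langle Gf_{\alpha'},\bar r\rangle+\sigma(M)+2\varepsilon\\&\le\rho\langle Gf_{\hat\alpha},\bar r\rangle+4\rho\|r-\bar r\|+\sigma(M)+2\varepsilon\\&\le V(\hat\alpha,P)+4\rho\|r-\bar r\|+\sigma(M)+3\varepsilon.\end{aligned}$$
Replace $\varepsilon$ by $\varepsilon/3$. The statement about models follows by averaging over $x$ and applying Jensen's inequality. ∎

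### A.4 Proofs of Theorem 3.3, Corollary 3.4 and Remark 3.5

*Proof of Theorem 3.3.* Fix $\varepsilon$, and let $k$ be large in terms of $\varepsilon$ alone. Theorem 3.1 applies with $M=\lceil k\log^2k\rceil$, and its game has $n,m\le\log^3k$.

For the upper bound, take $M=\lfloor k/(d\log^4k)\rfloor$. If $M=0$ there is nothing to prove. Otherwise, Theorem 3.2 uses at most $k$ targets in every game with $n,m\le\log^3k$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

*Proof of Corollary 3.4.* (i) Here $\sigma(M)=1$ for all $M\le|\mathcal S|$.

(ii) Both arguments of $\sigma$ in Theorem 3.3 have logarithm $\log k+O(\log d)$. The claims then follow from three classical results.

- At rates below capacity, there are codes with maximal error $e^{-\Omega(d)}$ [25].
- At rates above capacity, the success probability is $e^{-\Omega(d)}$ [26].
- Under the stated dispersion condition, the largest $M$ with $\sigma(M)\ge\Pr[\mathcal N(0,1)>z]$ satisfies $\log M=d\,\mathrm{cap}(W)+z\sqrt{d\,\mathsf v}+o(\sqrt d)$. This is Strassen's theorem; see [27].

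(iii) If $\beta<d/2$, then $\lceil k\log^2k\rceil$ points fit on a grid in $[0,1]^d$ with spacing $\omega(T^{-1/2})$. Nearest-neighbor decoding succeeds with probability tending to one.

For $\beta>d/2$, integrate the pointwise supremum of the Gaussian densities. This gives $\sigma(M)\le(1+\sqrt{T/(2\pi)})^d/M$, which tends to zero at $M=\lfloor k/(d\log^4k)\rfloor$. ∎

*Proof of Remark 3.5.* (1) The vectors $\Phi_s$ do not depend on the payoffs. Draw a Gaussian map $G$ on their span and set $\varphi(s)=G\Phi_s/(2\rho)$. For a given game, project $\mathcal F_0$ onto this span and apply matrix deviation to
$$\mathcal F_0\cup\{f\pm\Phi_s/\rho:\ f\in\mathcal F_0\cup\{0\},\ s\in\mathcal S\}.$$
This set has $\mathsf w\le C\sqrt{n\log(2m)+\log|\mathcal S|}$. With probability $0.9$, all its norms are preserved to within $\varepsilon/(3\rho)$. Then $\|\varphi\|\le1$, and polarization gives (4) with $2\rho$ in place of $\rho$. Step 4 applies with the same change.

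(2) Average (2) over the draw of the learner, and then fix the best $v$. Use the matching distribution $Q$ when $v$ is good for the draw, and use $P_v$ otherwise.

(3) Use the nearest-neighbor decoder in Appendix A.2. Give the follower actions $(i,b)$ and payoff
$$\Lambda\big(2\langle y,s_i\rangle-\|s_i\|^2\big)+1-(b-\tau_i(a))^2/Z^2,$$
which is affine in $y$. If the nearest state wins by more than $1/\Lambda$ in squared distance, the follower chooses $i=\mathrm{dec}(y)$ for every $\alpha$, and chooses $b$ as before. Under each $K_{s_i}$, this event has probability tending to one as $\Lambda\to\infty$. ∎

### A.5 Proof of Theorem 3.6

**Part (a).** Choose $\mathrm{cap}(W)<R'<R''<R$. Put $M=\lceil e^{R'd}\rceil$ and $\ell=\lceil e^{R''d}\rceil$.

Consider the convex cone of vectors $\chi=(\chi^0,\chi^L,\chi^F)\in\mathbb R^{1+2m}$ with $0\le\chi^L_b,\chi^F_b\le\chi^0$. On it, define
$$H(\chi)=\sum_b\chi^L_b\,\pi_b(\chi),\qquad\pi(\chi)=\operatorname{softmax}(\lambda\chi^F/\chi^0),\qquad H(0)=0.$$
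Differentiating gives $\|d\pi\|_1\le4\lambda\|d\chi\|_\infty/\chi^0$. So $H$ is positively homogeneous and $\Lambda$-Lipschitz in the supremum norm, with $\Lambda=1+4\lambda$. Extend it to $\mathbb R^{1+2m}$ with the same Lipschitz constant.

Write $\mathbf u(\alpha,s)=(1,U_L(\alpha,\cdot,s),U_F(\alpha,\cdot,s))$. Then
$$V(\alpha,P)=\sum_yH\Big(\sum_sP(s)K_s(y)\,\mathbf u(\alpha,s)\Big).$$
Take $\mu$ and $w_s$ from Lemma A.2, and let $\chi_{\alpha,P}(y)=\sum_sP(s)w_s(y)\,\mathbf u(\alpha,s)$. For all $\alpha$ and $P$,
$$\big|V(\alpha,P)-|\mu|\,\mathbb E_{\bar\mu}H(\chi_{\alpha,P}(y))\big|\le\Lambda\sigma(M).$$
The right side is $o(1)$ by [26].

Draw $y_1,\dots,y_\ell$ independently from $\bar\mu$. We use Maurer's inequality [28]: if $H$ is $\Lambda$-Lipschitz in the Euclidean norm and $\epsilon_i,\epsilon_{ij}$ are independent random signs, then for any class of vector-valued functions $\chi$,
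$$\mathbb E\sup_\chi\sum_i\epsilon_iH(\chi(y_i))\le\sqrt2\,\Lambda\,\mathbb E\sup_\chi\sum_{i,j}\epsilon_{ij}\chi_j(y_i).$$
Each coordinate of $\chi_{\alpha,P}$ lies in the absolutely convex hull of $\{w_s\}$. Also $\mathbb E_{\bar\mu}w_s^2\le1/|\mu|$. Adjoin the zero function to the class. Symmetrization, Maurer's inequality and Bernstein's inequality then give
$$\begin{aligned}|\mu|\,\mathbb E\sup_{\alpha,P}\Big|\frac1\ell\sum_iH(\chi_{\alpha,P}(y_i))-\mathbb E_{\bar\mu}H(\chi_{\alpha,P})\Big|&\le\frac{C\Lambda m|\mu|}{\ell}\,\mathbb E\max_s\Big|\sum_i\epsilon_iw_s(y_i)\Big|\\&\le C\Lambda m\Bigg(\sqrt{\frac{M\log(2|\mathcal S|)}\ell}+\frac{M\log(2|\mathcal S|)}\ell\Bigg).\end{aligned}$$
This is $o(1)$. Fix a sample that attains the bound.

Use the targets $w_s(y_i)$, $w_s(y_i)U_L(a,b,s)$ and $w_s(y_i)U_F(a,b,s)$. There are $\ell(1+2nm)\le e^{Rd}$ of them for large $d$. Their means determine every $\chi_{\alpha,P}(y_i)$, and hence determine $V(\alpha,P)$ up to a uniform $o(1)$ error. Maximizing this estimate over $\alpha$ gives regret $o(1)$.

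**Part (b).** Fix $\varepsilon\le1/10$ and $R<R'<\mathrm{cap}(W)$. Take $M=\lceil e^{R'd}\rceil$ distinct codewords with maximal decoding error $\eta=e^{-\Omega(d)}$. Construct $\Omega$, $\tau$ and $U_L$ as in Appendix A.2. Set
$$U_F(a,b,s_i)=1-(b-\tau_i(a))^2/Z^2,$$
with payoff zero at other states, and let $\lambda=dZ^2$.

Fix any distribution $Q$ on $\Omega$ and any $\alpha$, and let $\hat\tau=\mathbb E[\tau_\omega(\alpha)\mid y]$. We have $\mathbb E|\tau_\omega(\alpha)-\tau_{\mathrm{dec}(y)}(\alpha)|\le Z\eta$. Jensen's inequality then gives $\mathbb E|\hat\tau-\tau_\omega(\alpha)|\le2Z\eta$. So $|\hat\tau-\tau_\omega(\alpha)|<1/4$ except with probability $8Z\eta$.

The follower plays $b$ with probability proportional to $e^{-d(b-\hat\tau)^2}$, and some action is within $1/2$ of $\hat\tau$. So $|b-\hat\tau|<3/4$ except with probability $me^{-5d/16}$.

Thus $|b-\tau_\omega(\alpha)|<1$ with probability $1-o(1)$, uniformly in $Q$ and $\alpha$. Consequently,
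$$V(\alpha^v,Q)\ge Q(\operatorname{supp}P_v)-o(1),\qquad V(\alpha,Q)\le Q(A(\alpha))+o(1).$$

Now take $\alpha$ and $g$ from Definition 2.2 at $P$. Since $\mathbb E_vP_v(A(\alpha))\le2/q\le\varepsilon^2$, some good $v$ has $P_v(A(\alpha))\le\varepsilon$. Its matching distribution satisfies $\alpha\in\Gamma(Q)$, $Q(\operatorname{supp}P_v)\ge1-2\varepsilon$ and $Q(A(\alpha))\le3\varepsilon$. The regret is at least $1-5\varepsilon-o(1)$. Rescaling $\varepsilon$ finishes the proof. ∎

### A.6 Proof of Theorem 4.1

**Part (a).** We use the following known fact. For fixed $\delta>0$, the matrix $\mathbf 1[X\cap Y\ne\emptyset]$, indexed by subsets of a $u$-element set, is entrywise within $\delta$ of a matrix of rank $\exp(O_\delta(\sqrt u))$. Indeed, disjointness has a bounded-error quantum protocol with $O(\sqrt u)$ qubits [22], and the acceptance matrix of an $\ell$-qubit protocol has rank at most $4^\ell$ [23].

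Let $L=\lceil8/\varepsilon\rceil$ and $\delta=1/L$. Round each $s_j$ down to a multiple $s'_j$ of $\delta$. Then $-V(c,s)$ is within $2\delta$ of
$$-1+\delta\sum_{i=0}^{2L-1}\mathbf 1\Big[\max_js'_j(1-2c_j)>-1+i\delta\Big].$$
The $i$-th indicator says that $\{(j,s'_j):j\in[N]\}$ meets $\{(j,z):z(1-2c_j)>-1+i\delta\}$. Both sets lie in a universe of size $N(L+1)$.

Replace each indicator by its low-rank approximation. This writes $V(c,s)$ as $\langle a(c),\varphi(s)\rangle$ with error at most $4\delta$, in dimension $\exp(O_\varepsilon(\sqrt N))$. The map $a$ takes finitely many values. Maximizing $\langle a(c),\mathbb E_P\varphi\rangle$ over feasible $c$ gives regret at most $8\delta\le\varepsilon$.

**Part (b).** Set
$$r=\lceil8/\varepsilon\rceil,\quad q=4(r+1),\quad t=\lfloor N/q\rfloor,\quad B=8t,\quad D=\big\lfloor\sqrt{\varepsilon t/(32r)}\big\rfloor.$$
Then $B\le\varepsilon N$. Suppose the pipeline has $k$ targets with $k+1\le\varepsilon2^D/(24r)$. For large $N$, this allows $k=\exp(c_\varepsilon\sqrt N)$.

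**Step 1: Herds that stray.** Form $t$ disjoint regions of $q$ cells. Each state has one cell of value $1$, a herd, in each region, and value $0$ elsewhere. We identify these states with $[q]^t$. On them, $V\in[-1,0]$.

Partition each region, uniformly and independently, into parts $0,\dots,r$ of four cells each. For $\rho\in[r]$ and $z\in\{0,1\}^t$, let $P_{\rho,z}$ place the herds independently. Herd $i$ is uniform in part $\rho$ if $z_i=1$, and uniform in part $0$ otherwise. Let $P_{\rho,\ell}$ be the average of $P_{\rho,z}$ over $|z|=\ell$. The distribution $P_0=P_{\rho,0}$ does not depend on $\rho$.

Covering parts $0$ and $\rho$ of every region is feasible and earns $0$ under $P_{\rho,1}$. On the other hand, any feasible $c$ has average coverage at most $2/r$ on the parts labeled $\rho$, for some $\rho$. The attacker can attack the stray herd. Hence
$$\text{for every feasible }c\text{ there is }\rho\text{ with }V(c,P_{\rho,1})\le-1+4/r.\tag{5}$$

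**Step 2: Canceling low degrees.** Let $p$ be a polynomial of degree at most $D$ with $|p|\le1$ on $\{0,\dots,t\}$. Write $\|\cdot\|$ for the supremum on $[0,t]$. Markov's polynomial inequality gives $\|p'\|\le2D^2\|p\|/t$, and clearly $\|p\|\le1+\|p'\|/2$. Since $D^2\le t/2$, we get $\|p\|\le2$ and $|p(1)-p(0)|\le4D^2/t$.

By the Hahn–Banach theorem, there are numbers $\gamma_0,\dots,\gamma_t$ with $\sum_\ell|\gamma_\ell|\le4D^2/t\le1$ such that $p(1)-p(0)=\sum_\ell\gamma_\ell p(\ell)$ for every $p$ of degree at most $D$. Define the signed measure
$$\nu_\rho=P_{\rho,1}-P_0-\sum_\ell\gamma_\ell P_{\rho,\ell}.$$

Fix $h:[q]^t\to[-1,1]$. Let $h=\sum_{I\subseteq[t]}h_I$ be its orthogonal Efron–Stein decomposition under the uniform measure. The expectation $P_{\rho,z}(h_I)$ depends only on $(z_i)_{i\in I}$. So $P_{\rho,\ell}(h_I)$ is a polynomial in $\ell$ of degree at most $|I|$. Therefore $\nu_\rho(h)=\nu_\rho(h^{>D})$, where $h^{>D}=\sum_{|I|>D}h_I$.

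**Step 3: Averaging out high degrees.** Fix $\rho$ and $z$. Draw two states independently from $P_{\rho,z}$, using the same random partition. Different regions are independent. In each region, the first cell is uniform. The second equals it with probability $1/4$ and is otherwise uniform on the remaining cells.

This transition has eigenvalue $(q-4)/(4(q-1))\in[0,1/4]$ on functions of mean zero. Hence $\mathbb E\big[P_{\rho,z}(h^{>D})^2\big]\le4^{-D}$. The coefficients in $\nu_\rho$ have total absolute value at most $3$, so
$$\mathbb E|\nu_\rho(h)|\le3\cdot2^{-D}.\tag{6}$$

**Step 4: Matching the targets.** Let $\mathcal V$ be the span of the targets and the constant function on $[q]^t$. It has dimension $\kappa\le k+1$. Choose states $x_1,\dots,x_\kappa$ maximizing the absolute determinant of the evaluation matrix of a basis of $\mathcal V$. By Cramer's rule, there are $h_1,\dots,h_\kappa\in\mathcal V$ with $|h_i|\le1$ and $h=\sum_ih(x_i)h_i$ for all $h\in\mathcal V$. These do not depend on the partition.

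Define
$$e_\rho=\sum_\ell\gamma_\ell P_{\rho,\ell}+\sum_i\nu_\rho(h_i)\,\delta_{x_i}.$$
Then $P_{\rho,1}-e_\rho$ and $P_0$ agree on $\mathcal V$. Let $e=\sum_\rho|e_\rho|$. By (6), we can fix a partition for which the total mass $\eta$ of $e$ satisfies
$$\eta\le4rD^2/t+3r\kappa2^{-D}\le\varepsilon/4.$$

Set
$$Q_\rho=\frac{P_{\rho,1}+e-e_\rho}{1+\eta}.$$
Each $Q_\rho$ is nonnegative and agrees on $\mathcal V$ with $(P_0+e)/(1+\eta)$. So the $Q_\rho$ are probability distributions with identical target means, and the pipeline outputs the same coverage $c$ for all of them.

Since $Q_\rho\ge P_{\rho,1}/(1+\eta)$, we have $\mathrm{TV}(Q_\rho,P_{\rho,1})\le\eta$. Take $\rho$ from (5). Under $Q_\rho$, the pipeline earns at most $-1+4/r+\eta\le-1+\varepsilon$. Covering parts $0$ and $\rho$ earns at least $-\eta$. The regret is therefore at least $1-4/r-2\eta\ge1-\varepsilon$. ∎
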